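\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,bm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\lt}{{\bf L}_2}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\br}{{\bm r}}
\newcommand{\smin}{\underline\sigma}
\newcommand{\RN}{\mathcal R_N}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\tP}{\widetilde\Psi}
\newcommand{\agg}{\widehat A_{\mathrm{agg}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

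\title{Minimax Rates and the Exact Risk Constant\\ for Low-Rank Multivariate Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-Reduced Sketching, due to Peng, Khoo and Wang, estimates an $\alpha$-smooth density of Tucker rank $(r_1,\dots,r_d)$ with squared error $N^{-2\alpha/(2\alpha+1)}\prod_jr_j$, under a signal condition and a spectral gap condition. We improve the bound to $(\sum_jr_j/N)^{2\alpha/(2\alpha+1)}+\prod_jr_j/N$ and attain it in polynomial time without the gap condition. An exponential-time estimator needs neither condition, adapts to the ranks and the smoothness, and satisfies an oracle inequality whose constants do not depend on $d$. It gives the minimax rate for every rank vector, with no logarithmic factor. We also determine the exact local minimax constant at every positive smooth density of finite rank. The constant involves an inverse information matrix and is attained in polynomial time by a weighted sketch. This risk remains attainable as long as the singular values are of larger order than $N^{-\alpha/(2\alpha+1)}$, and in general not at that order.
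\end{abstract}
\noindent\textbf{\textit{Keywords---}} Density estimation, Tucker rank, sketching, minimax risk, Pinsker constant

\section{Introduction}

A smooth density of $d$ variables cannot in general be estimated from $N$ observations with squared error below order $N^{-2\alpha/(2\alpha+d)}$, where $\alpha$ is the number of derivatives \citep{tsybakov}. Faster rates require structure. Low tensor rank is an attractive structure because it covers product densities, their mixtures and additive densities at once. \citet{pkw} showed that it can be exploited by linear algebra: their Variance-Reduced Sketching (VRS) estimator converges at the univariate rate when the ranks are bounded and the spectrum is well separated. In this paper we ask which spectral conditions are needed, how the risk depends on the ranks, and what its leading constant is.

\subsection{Main results}

Let $\bm Z_1,\dots,\bm Z_N$ be independent draws from a density $A^*$ on $[0,1]^d$, $d\ge2$, which is bounded by $M$ and has Sobolev seminorm of order $\alpha$ at most $L$. For a rank vector $\br=(r_1,\dots,r_d)$, let $\xi_\br$ be the $\lt$ distance from $A^*$ to the functions of Tucker rank at most $\br$. Let $\sigma_{j,1}\ge\sigma_{j,2}\ge\cdots$ be the singular values of $A^*$ in the $j$-th variable, and put
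\[
\gamma=\frac{2\alpha}{2\alpha+1},\qquad \bar r=\sum_{j=1}^dr_j,\qquad \smin=\min_j\sigma_{j,r_j}.
\]
The main result of \citet[Theorem 3]{pkw} assumes a signal condition and a gap condition,
\begin{align}
N/\log N&\ge C_0\,\smin^{-2-(d-1)/\alpha},\label{eq:snr}\\
\sigma_{j,r_j+1}&\le N^{-\gamma/2}\sigma_{j,r_j}\quad\text{for all }j,\label{eq:gap}
\end{align}
and concludes that
\begin{equation}\label{eq:vrs}
\|\widehat A_{\mathrm{VRS}}-A^*\|^2=O_\p\Big(N^{-\gamma}\prod_jr_j+\xi_\br^2\Big).
\end{equation}
We improve this theorem in three ways.

\medskip\noindent\emph{A better rate without the gap.} Under \eqref{eq:snr} alone, a sketching estimator that runs in polynomial time for fixed $d$ satisfies (Theorem~\ref{thm:rate})
\begin{equation}\label{eq:rate}
\E\|\widehat A-A^*\|^2\le C\Big\{\Big(\frac{\bar r}N\Big)^{\gamma}+\frac{\prod_jr_j}N+\xi_\br^2\Big\}.
\end{equation}

\noindent\emph{No spectral condition at all.} An aggregation estimator, which takes exponential time and is given only $M$, satisfies with high probability (Theorem~\ref{thm:agg})
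\begin{equation}\label{eq:agg}
\|\agg-A^*\|\le\min_\br\bigg[\xi_\br+C\bigg\{\alpha L^{2-2\gamma}\Big(\frac{M\bar r}N\Big)^\gamma+\frac MN\Big(\prod_jr_j+\alpha\bar r\log(N+L)\Big)\bigg\}^{1/2}\bigg].
\end{equation}
Here $C$ is an absolute constant. With a matching lower bound, this determines the minimax rate uniformly over all rank vectors (Theorem~\ref{thm:minimax}).

\medskip\noindent\emph{The exact constant.} Near a positive smooth density $A_0$ of finite rank, the minimax risk over perturbations of Sobolev size $L$ is asymptotic to $\RN(L,V(A_0))$, where
\begin{equation}\label{eq:RN}
\RN(L,V)=(2\alpha+1)^{1-\gamma}\Big(\frac{\alpha}{\pi(\alpha+1)}\Big)^{\gamma}L^{2-2\gamma}\Big(\frac VN\Big)^\gamma
\end{equation}
and $V(A_0)$ is the integrated inverse information defined in \eqref{eq:V} below (Theorem~\ref{thm:exact}). Our sketching estimator attains this value without knowing $\alpha$, $L$ or $A_0$. To do so it divides the singular functions by an estimate of the density before sketching; without this weighting, the variance can be larger by a factor exponential in $d$. Theorem~\ref{thm:threshold} shows that $N^{-\gamma/2}$ is the critical signal strength for attaining \eqref{eq:RN}.

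\subsection{Related literature}

The closest successor of VRS is the Poisson intensity estimator of \citet{xu}. With one coordinate per mode, their Theorem 2 gives the squared error $(\bar rN^{-\gamma}+\prod_jr_j/N)\log N+\xi_\br^2$, and so already separates the cost of the core from that of the factors. It requires $d<2\alpha+2$ and a lower bound on $\sigma_{j,r_j}-\sigma_{j,r_j+1}$. The bound \eqref{eq:rate} has no logarithm, a smaller power of $\bar r$, no gap and no restriction on $d$. Their matrix estimator needs no gap, but converges at the rate for dimension $\lceil d/2\rceil$. \citet{kumar} prove a bias--variance bound for tensor denoising under a gap condition, and \citet{tang} treat discrete low-rank distributions under a signal condition, using a rank-one rescaling.

Several results need no spectral condition. \citet{michel} obtain oracle inequalities over tree tensor networks by model selection, up to logarithmic factors. \citet{vandermeulen} study low-rank histograms, and \citet{chhor} find the rank dependence of the ${\bf L}_1$ rate for bivariate mixtures, up to logarithms. Our estimator $\agg$ is in the model selection tradition. What is new is the sharp dependence on the ranks and the dimension-free constant.

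Exact constants go back to \citet{pinsker}. \citet{ep} treat heteroscedastic regression and \citet{hkm} additive regression. Information weighting is used by \citet{li} for linear functionals of a low-rank tensor. We know of no earlier exact constant for densities of low Tucker rank. We borrow several standard devices: blockwise shrinkage \citep[Chapter 3]{tsybakov}, polynomial boundary correction \citep{eubank}, linear aggregation on a held-out sample \citep{rt}, and $Q$-aggregation \citep{dai,bellec}. That best tensor approximations inherit smoothness was observed by \citet{uschmajew}. The factor $\log d$ in Theorem~\ref{thm:threshold} has the same origin as in the spiked tensor thresholds of \citet{perry}.

\subsection{Organization}

Section~\ref{sec:range} introduces weighted sketching for the range in one variable. Section~\ref{sec:density} assembles the density estimator and states its rate and exact risk. Section~\ref{sec:weak} treats weak signals. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

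\subsection{Notations}

The symbol $\|\cdot\|$ denotes the Euclidean, $\lt$ or Hilbert--Schmidt norm, and $\|\cdot\|_\op$ the operator norm. Projections are orthogonal. The constants $c,C>0$ may change from line to line. For $\alpha\in\mathbb N=\{1,2,\dots\}$, let $|A|_\alpha^2=\sum_{j=1}^d\|\partial_j^\alpha A\|^2$. This seminorm is at most the full Sobolev norm $\|A\|_{W_2^\alpha}$ used by \citet{pkw}. Elementary calculus gives
\begin{equation}\label{eq:inf}
\RN(L,V)=\inf_{W>0}\Big\{\frac{L^2}{W^{2\alpha}}+\frac{\kappa VW}N\Big\},\qquad \kappa=\frac1\pi\int_0^1(1-t^\alpha)^2\dd t.
\end{equation}
For $L,V>0$, the minimizer $W$ satisfies
\begin{equation}\label{eq:W}
\frac{VW^{2\alpha+1}}{\pi N}\int_0^1(t^\alpha-t^{2\alpha})\dd t=L^2,\qquad \RN(L,V)=\frac{VW}{\pi N}\int_0^1(1-t^\alpha)\dd t.
\end{equation}

\subsection{Background: linear algebra in function spaces}

Fix $j$, write $x=z_j$, and let $y$ collect the other variables. A function $A\in\lt([0,1]^d)$ defines the operator $A_{(j)}g=\int A(\cdot,y)g(y)\dd y$, whose Hilbert--Schmidt norm is $\|A\|$. We write its singular value decomposition as
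\[
A(x,y)=\sum_\rho\sigma_{j,\rho}\Phi_{j,\rho}(x)\Psi_{j,\rho}(y).
\]
The \emph{rank} of $A$ is the vector of the ranks of $A_{(1)},\dots,A_{(d)}$. A function of finite rank lies in the tensor product of the ranges of these operators. We identify a column $w=(w_1,\dots,w_r)^\top$ of functions with the operator $t\mapsto t^\top w$ on $\mathbb R^r$, so that $A_{(j)}w$ is the column of the functions $A_{(j)}w_\rho$.

We use two standard facts. If $P_j$ projects onto $\mathcal S_j\subset\lt([0,1])$ and $P_{\mathcal S}$ projects onto $\mathcal S=\mathcal S_1\otimes\dots\otimes\mathcal S_d$, then
\begin{equation}\label{eq:hosvd}
\|A-P_{\mathcal S}A\|^2\le\sum_j\|(1-P_j)A_{(j)}\|^2.
\end{equation}
If $e_1,\dots,e_D$ is an orthonormal basis of any subspace $\mathcal S\subset\lt([0,1]^d)$, the \emph{projection estimator} $\widehat A_{\mathcal S}=n^{-1}\sum_{i\le n}\sum_ke_k(\bm Z_i)e_k$ has mean $P_{\mathcal S}A^*$, and
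\begin{equation}\label{eq:var}
\E\|\widehat A_{\mathcal S}-P_{\mathcal S}A^*\|^2\le \|A^*\|_\infty D/n.
\end{equation}

\section{Density range estimation by weighted sketching}\label{sec:range}

In this section we estimate the range of $A^*_{(j)}$ for one index $j$. The following assumption is in force throughout the paper. It implies $M\ge1$ and $\|A^*\|^2\le M$.

\begin{assumption}\label{as:reg}
The data are independent with density $A^*$ on $[0,1]^d$, where $\|A^*\|_\infty\le M$ and $|A^*|_\alpha\le L$.
\end{assumption}

\subsection{The sketch of least variance}

Let $A$ be a density of rank $\br$ that is bounded away from $0$ and $\infty$, and let $\Psi_j=(\Psi_{j,1},\dots,\Psi_{j,r_j})^\top$. Every function $w(x,y)$ with $\int w(x,y)\Psi_j(y)^\top\dd y=\Id$ yields the same sketch $\int A(x,y)w(x,y)\dd y=(A_{(j)}\Psi_j)(x)$, whose coordinates span the range. The noise level of the empirical sketch is $\int A\|w\|^2$, and this does depend on $w$. By the Gauss--Markov theorem it is smallest for $w=J_j(x)^{-1}\Psi_j(y)/A(x,y)$, and the minimal noise levels add up to $V(A)$, where
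\begin{equation}\label{eq:V}
J_j(x)=\int\frac{\Psi_j(y)\Psi_j(y)^\top}{A(x,y)}\dd y,\qquad V(A)=\sum_{j=1}^d\int_0^1\Tr J_j(x)^{-1}\dd x.
\end{equation}
Note that $V(A)\le\bar r\|A\|_\infty$.

The optimal $w$ depends on $x$, which causes a difficulty. Once $\Psi_j$ is replaced by an estimate, the sketch is multiplied by an unknown matrix that varies with $x$, and it no longer lies in the range. We therefore keep $w$ constant in $x$ on short intervals, and use a small fresh sample to glue the local sketches together. The same sample chooses the amount of smoothing.

\subsection{The weighted sketching algorithm}

Fix an integer $4\le K\le N$ and put $n=\lfloor N/K\rfloor$. Split the data into $\D_0,\D_2,\D_3$, each of size $n$, and $\D_1$, of size $N_1=N-3n$. From $\D_0$ we compute a \emph{pilot} estimator $\widetilde A$, to be specified, and the histogram $a$ on the $K^d$ cubes of side $1/K$, clipped to $[1/K,K]$.

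Let $I$ range over the $K$ intervals of this grid, and let $a_I(y)=a(x,y)$ for $x\in I$. For $k\ge1$, put $\omega_k=2\pi Kk$. The kernel
\[
E_{I,k}(x,x')=2K\cos\{\omega_k(x-x')\}\,1_I(x)1_I(x')
\]
projects onto the sine and cosine of frequency $\omega_k$ on $I$. A \emph{block} is a nonempty set $\{k\le N:(1+1/K)^b\le k<(1+1/K)^{b+1}\}$ with $b\in\{0,1,\dots\}$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\INPUT Index $j$, rank $r_j$, pilot $\widetilde A$, histogram $a$, samples $\D_1$ and $\D_2$.
\State Let $\tP$ be the column of the $r_j$ leading right singular functions of $\widetilde A_{(j)}$, completed to an orthonormal system if necessary. Set
\[
\widetilde J_I=\int\frac{\tP\tP^\top}{a_I}\dd y,\qquad w_I=\widetilde J_I^{-1}\tP/a_I.
\]
\State Compute the sketches $\widehat G_{I,k}=N_1^{-1}\sum_{(X,Y)\in\D_1}E_{I,k}(\cdot,X)w_I(Y)$ for $k\le N$.
\State Let $\U_I$ be the span of the coordinates of $\sum_{k\in\mathcal B}\widehat G_{I,k}$ and of the functions $1_Ip$ and $\sum_{k\in\mathcal B}E_{I,k}p$, over all blocks $\mathcal B$ and all polynomials $p$ of degree at most $K$. Let $P_\U$ be the projection kernel of $\U=\bigoplus_I\U_I$.
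\State Compute $\widehat F=n^{-1}\sum_{(X,Y)\in\D_2}P_\U(\cdot,X)\tP(Y)$.
\OUTPUT The projection $\widehat P_j$ onto the span of the $r_j$ coordinates of $\widehat F$.
\end{algorithmic}
\caption{Range estimation via weighted sketching}\label{alg:range}
\end{algorithm}

Let $\E_0$ denote expectation given $\D_0$, and let $\Pi_K$ average a function of $x$ over each interval $I$. Define
\[
v_j=\sum_I\int_I\int A^*(x,y)\|w_I(y)\|^2\dd y\dd x,\qquad L_{j,K}=\|(1-\Pi_K)(\partial_j^\alpha A^*)_{(j)}\|.
\]
The next theorem bounds the part of $A^*$ that the estimated range misses. Unlike a distance between subspaces, this quantity can be controlled without a gap.

\begin{theorem}\label{thm:range}
Suppose that Assumption~\ref{as:reg} holds, $K\ge\alpha$ and $\sigma_{j,r_j}>0$. On the event $\|(\widetilde A-A^*)_{(j)}\|_\op\le\sigma_{j,r_j}/(4K^2)$, for every $W>0$,
\[
\big\{\E_0\|(1-\widehat P_j)A^*_{(j)}\|^2\big\}^{1/2}\le\Big(1+\frac CK\Big)\Big\{\frac{L_{j,K}^2}{W^{2\alpha}}+\frac{\kappa v_jW}N\Big\}^{1/2}+C\Big\{K\xi_\br+K^2r_j\sqrt{\frac{M\log N}N}+\frac{L_{j,K}}N\Big\},
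\]
where $C$ is an absolute constant. Moreover, $v_j\le MK^2r_j$.
\end{theorem}

The proof is in Appendix~\ref{app:range}. The cutoff $W$ appears only in the analysis, so it can be optimized afterwards.

\section{Density estimation by weighted sketching}\label{sec:density}

Algorithm~\ref{alg:density} combines the $d$ range estimators. In this section we use the \emph{polynomial pilot of order $\ell$}: the projection estimator from $\D_0$ onto the polynomials of degree less than $\ell$ in each variable. This is a low-frequency sketch of the kind that initializes VRS. For fixed $d$ and $\ell,r_j\le N$, the whole procedure consists of polynomially many elementary integrals and matrix factorizations of polynomial size.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\INPUT Data $\{\bm Z_i\}_{i=1}^N$, ranks $\br$, integer $K$, a choice of pilot.
\State Compute $\widetilde A$ and $a$ from $\D_0$.
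\State For $j=1,\dots,d$, compute $\widehat P_j$ by Algorithm~\ref{alg:range}.
\OUTPUT The projection estimator $\widehat A$ from $\D_3$ onto the tensor product of the ranges of $\widehat P_1,\dots,\widehat P_d$.
\end{algorithmic}
\caption{Density estimation via weighted sketching}\label{alg:density}
\end{algorithm}

\begin{theorem}\label{thm:rate}
There are constants $C_0$ and $C$, depending only on $(\alpha,d,L,M)$, with the following property. Suppose that Assumption~\ref{as:reg} and the signal condition \eqref{eq:snr} hold. Then the output of Algorithm~\ref{alg:density} with $K=\max\{4,\alpha\}$ and $\ell=\lceil(N/\log N)^{1/(2\alpha+d-1)}\rceil$ satisfies \eqref{eq:rate}.
\end{theorem}

The ranks may grow with $N$, the density may have infinite rank, and $\sigma_{j,r_j+1}$ may equal $\sigma_{j,r_j}$.

We turn to the exact constant. Let $A_0$ be a density of rank exactly $\br$ with $\inf A_0>0$ and $|A_0|_\alpha<\infty$. For $L,\delta>0$, let
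\[
\mathcal N_\delta=\big\{\text{densities $A$ of rank at most $\br$}:\ |A-A_0|_\alpha\le L,\ \|A-A_0\|_\infty\le\delta\big\}.
\]

\begin{theorem}\label{thm:exact}
\textup{(a)} For every $\delta>0$, with the infimum taken over all estimators,
\[
\liminf_{N\to\infty}\ \inf_{\check A}\sup_{A^*\in\mathcal N_\delta}\frac{\E\|\check A-A^*\|^2}{\RN(L,V(A_0))}\ge1.
\]
\textup{(b)} The output of Algorithm~\ref{alg:density} with $\ell=\lceil\log N\rceil$ and $K=3+\lceil\ell^{1/3}\rceil$ satisfies
\[
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_{A^*\in\mathcal N_\delta}\frac{\E\|\widehat A-A^*\|^2}{\RN(L,V(A_0))}=1.
\]
Both statements remain true if $|A-A_0|_\alpha$ is replaced by $\|A-A_0\|_{W_2^\alpha}$ in the definition of $\mathcal N_\delta$.
\end{theorem}

The estimator in (b) uses only the data and $\br$, so it is efficient for all $\alpha$, $L$ and $A_0$ at once. Both theorems are proved in Appendix~\ref{app:density}.

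\section{Density estimation with weak signals}\label{sec:weak}

We now drop the signal condition, at the price of computing time. The idea is to discretize the scaled singular functions $\sigma_{j,\rho}\Phi_{j,\rho}$ of the best low-rank approximation. All $\bar r$ of them lie jointly in one Sobolev ball, however small the singular values are.

Put $\tau=\sqrt{M/N}$. A \emph{code} $s$ consists of a rank vector $\br$, numbers $m,q\in\mathbb N$, and $q+1+2m$ integers for each pair $(j,\rho)$ with $\rho\le r_j$. Multiplied by $\tau$, these integers are the coefficients of a function $g_{j,\rho}$ on the orthonormal Legendre polynomials of degree at most $q$ and on $\sqrt2\cos2\pi kx$, $\sqrt2\sin2\pi kx$, $1\le k\le m$. Define
\[
\mathcal S_s=\bigotimes_{j=1}^d\Span\{g_{j,\rho}\}_{\rho\le r_j},\qquad \Delta_s=\bar r+m+q+\sum_z\{2+\log(1+z^2)\},
\]
where $z$ runs over the integer coefficients of $s$. We keep the finitely many codes with $\Delta_s\le N$.

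From the first half of the data, estimate the coefficients of $A^*$ in an orthonormal basis of $\mathcal S_s$ by the mean estimator of Lemma~\ref{lem:lm}, with failure probability $1/(2N^2)$. Clip the resulting function to $[0,M]$ and call it $f_s$. Add the candidate $f_0=0$ with $\Delta_0=1$. For a probability vector $\mu$, write $f_\mu=\sum_s\mu_sf_s$. Let $\p'$ be the empirical measure of the $n'=\lceil N/2\rceil$ remaining observations. We set $\agg=f_{\widehat\mu}$, where $\widehat\mu$ minimizes
\begin{equation}\label{eq:Q}
\|f_\mu\|^2-2\p'f_\mu+\frac12\sum_s\mu_s\|f_s-f_\mu\|^2+\frac{5M}{n'}\sum_s\mu_s\Delta_s.
\end{equation}

\begin{theorem}\label{thm:agg}
There are absolute constants $C$ and $N_0$ such that, under Assumption~\ref{as:reg} and for $N\ge N_0$, the bound \eqref{eq:agg} holds with probability at least $1-N^{-2}$.
\end{theorem}

Call $\br$ \emph{admissible} if $r_j\le\prod_{k\ne j}r_k$ for all $j$; the rank of every nonzero function of finite rank is admissible. Let $\mathcal T_\br$ be the set of densities of rank at most $\br$ that satisfy Assumption~\ref{as:reg}, and put
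\[
D_\br(m)=\prod_j\min\{r_j,m\}+m\sum_j\min\{r_j,m\}.
\]

\begin{theorem}\label{thm:minimax}
Fix $\alpha$, $d$, $L>0$ and $M>1$. For all large $N$, uniformly over admissible $\br$,
\[
\inf_{\check A}\sup_{A^*\in\mathcal T_\br}\E\|\check A-A^*\|^2\asymp\min_{m\in\mathbb N}\Big\{m^{-2\alpha}+\frac{D_\br(m)}N\Big\},
\]
and $\agg$ attains this rate.
\end{theorem}

When all ranks equal $r$, we have $D_\br(m)\asymp\min\{r^d+mr,m^d\}$, and the minimax rate is
\[
\min\Big\{\Big(\frac rN\Big)^{\gamma}+\frac{r^d}N,\ N^{-2\alpha/(2\alpha+d)}\Big\}.
\]
The corresponding term of \eqref{eq:vrs} is $r^dN^{-\gamma}$.

Thus weak signals do not affect the rate. They can affect the constant. Call a family of densities of rank exactly $\br$ \emph{regular} if it is equicontinuous and $\|A\|_\infty+\|1/A\|_\infty+|A|_\alpha$ is bounded on it. Given such a family $\mathcal F$ and numbers $\sigma_N>0$, let $\mathcal F_N=\{A\in\mathcal F:\smin(A)\ge\sigma_N\}$.

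\begin{theorem}\label{thm:threshold}
\textup{(a)} Let $\mathcal F$ be regular and $\sigma_NN^{\gamma/2}\to\infty$. Run Algorithm~\ref{alg:density} with $\agg$, computed from $\D_0$, as the pilot, and with $K\to\infty$ so slowly that $K\le\log N$ and $K^3=o(\sigma_NN^{\gamma/2})$. Then for every fixed function $A_0$ with $|A_0|_\alpha<\infty$, uniformly over $A^*\in\mathcal F_N$,
\begin{equation}\label{eq:eff}
\E\|\widehat A-A^*\|^2\le\RN\big(|A^*-A_0|_\alpha,V(A^*)\big)+o(N^{-\gamma}).
\end{equation}
\textup{(b)} Let $d\ge32$, $\br=(2,\dots,2)$ and $L>0$. There are a sequence $\sigma_N\asymp N^{-\gamma/2}$ and a regular family $\mathcal F$, whose members satisfy $|A|_\alpha\le L$ and $1/2\le A\le3/2$, such that for all large $N$,
\[
\inf_{\check A}\sup_{A^*\in\mathcal F_N}\E\|\check A-A^*\|^2\ge c\min\{\alpha,\log d\}\,L^{2-2\gamma}(d/N)^\gamma,
\]
where $c>0$ is an absolute constant.
\end{theorem}

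In (b), $V(A^*)\le3d$, so the right side of \eqref{eq:eff} with $A_0=1$ is at most $(3+o(1))L^{2-2\gamma}(d/N)^\gamma$. Hence, once $\alpha$ and $d$ exceed an absolute constant, no estimator satisfies \eqref{eq:eff} on this family. Part (b) also shows that the factor $\alpha$ in the leading term of \eqref{eq:agg} is necessary in any bound that is uniform in $d$. The proofs are in Appendix~\ref{app:weak}.

\section{Examples of exactly and approximately low-rank densities}\label{sec:examples}

\begin{example}[Mean-field models]
Let $A=p_1(z_1)\cdots p_d(z_d)$ with smooth positive marginal densities. Then $\Psi_j=\prod_{k\ne j}p_k/\|p_k\|$ and $J_j(x)^{-1}=p_j(x)\prod_{k\ne j}\|p_k\|^2$, so
\[
V(A)=\sum_j\prod_{k\ne j}\|p_k\|^2.
\]
Sketching against $\Psi_j$ itself, as the second pass of VRS aims to do, has total noise level $\sum_j\prod_{k\ne j}(\int p_k^3/\|p_k\|^2)$. For $p_k(x)=x+1/2$, this equals $(180/169)^{d-1}V(A)$.
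\end{example}

\begin{example}[Mixtures]
A mixture of $k$ product densities has rank at most $(k,\dots,k)$. Its singular values are small when a weight is small or two components nearly coincide, and then \eqref{eq:snr} fails at these ranks. For fixed $d$ and $k$, Theorem~\ref{thm:agg} gives the rate $N^{-\gamma}$ uniformly over all such mixtures that satisfy Assumption~\ref{as:reg}.
\end{example}

\begin{example}[Geometric spectra]
Suppose that $\sigma_{j,\rho}\asymp e^{-\rho}$. For large $N$, the gap condition \eqref{eq:gap} fails for every $\br$. Taking $r_j=\lceil\log N\rceil$ in \eqref{eq:agg} gives the squared error $O((\log N/N)^\gamma)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Low-rank density estimation needs no spectral gap, its minimax rate needs no signal strength, and its exact constant is attained by a sketch weighted by the inverse density. Our results have two limits. The estimator of Section~\ref{sec:weak} is not computationally efficient, and we make no claim about polynomial-time estimation when \eqref{eq:snr} fails. The exact constant is established for fixed ranks and positive densities; its value at the critical signal strength $N^{-\gamma/2}$ remains open.

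\appendix

\section{Proofs related to Theorem~\ref{thm:range}}\label{app:range}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Write $A=A^*_{(j)}$ and $r=r_j$, and let $\widetilde Q$ project onto the span of $\tP$.

\medskip\noindent{\bf Step 1: reduction to exact rank.}
By Lemma~\ref{lem:gapfree} and the Eckart--Young theorem, there is a projection $Q$ of rank $r$ such that
\[
\|Q-\widetilde Q\|_\op\le K^{-2},\qquad\|A-B\|\le3\xi_\br,\qquad\text{where }B=AQ.
\]
By construction, $\int w_I\tP^\top=\Id$, that is, $\widetilde Qw_I=\tP$. Also
\[
\int w_Iw_I^\top\preceq K\int a_Iw_Iw_I^\top=K\widetilde J_I^{-1}\preceq K^2\Id.
\]
This gives $v_j\le MK^2r$ and $\|Qw_I-\tP\|_\op\le1/K$. Hence $Qw_I$ maps $\mathbb R^r$ onto the range of $Q$, with singular values in $[1-1/K,1+1/K]$. The same is true of $Q\tP$. For every Hilbert--Schmidt operator $T$ with $T=TQ$, we get
\begin{equation}\label{eq:iso}
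(1-1/K)\|T\|\le\|Tw\|\le(1+1/K)\|T\|\qquad\text{for }w=w_I\text{ and }w=\tP.
\end{equation}

\noindent{\bf Step 2: a good element of $\U$.}
Let $k^-$ be the smallest element of the block containing $k$. Put $\lambda_k=(1-(\omega_{k^-}/W)^\alpha)_+$ for $k\le N$ and $\lambda_k=0$ for $k>N$, and let $\Lambda_I=\sum_k\lambda_kE_{I,k}$. Since $k/(1+1/K)\le k^-\le k$, and the $\omega_k$ have spacing $2\pi K$,
\begin{equation}\label{eq:filter}
(1-\lambda_k)^2\le\omega_k^{2\alpha}(W^{-2\alpha}+N^{-2}),\qquad 2K\sum_{k\ge1}\lambda_k^2\le(1+1/K)\kappa W.
\end{equation}
Let $F_I=1_IBw_I$. Apply Lemma~\ref{lem:approx}(a) to each coordinate to write $F_I=p_I+h_I$ on $I$. Since $\lambda_k$ is constant on blocks and $\alpha\le K$, the coordinates of
\[
\check F_I=\sum_k\lambda_k\widehat G_{I,k}+(1-\Lambda_I)p_I
\]
belong to $\U_I$. As $\E_0\widehat G_{I,k}=E_{I,k}Aw_I$, we have
\begin{equation}\label{eq:decomp}
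\check F_I-F_I=\zeta_I-(1-\Lambda_I)h_I+\Lambda_I(A-B)w_I,\qquad \zeta_I=\sum_k\lambda_k(\widehat G_{I,k}-\E_0\widehat G_{I,k}).
\end{equation}
We bound the three terms in turn. The functions $E_{I,k}(\cdot,X)$, $k\ge1$, are orthogonal with squared norm $2K1_I(X)$. By \eqref{eq:filter},
\[
\sum_I\E_0\|\zeta_I\|^2\le(1+1/K)\kappa Wv_j/N_1.
\]
Let $R=(1-\Pi_K)(\partial_j^\alpha A^*)_{(j)}$. The function $F_I^{(\alpha)}$ minus its mean on $I$ is $1_IRQw_I$. By Lemma~\ref{lem:approx}(a), \eqref{eq:filter} and \eqref{eq:iso},
\[
\sum_I\|(1-\Lambda_I)h_I\|^2\le(W^{-2\alpha}+N^{-2})\sum_I\|1_IRQw_I\|^2\le(1+1/K)^2(W^{-2\alpha}+N^{-2})L_{j,K}^2.
\]
Finally, $\sum_I\|\Lambda_I(A-B)w_I\|^2\le K^2\sum_I\|1_I(A-B)\|^2\le9K^2\xi_\br^2$.

Now apply \eqref{eq:iso} to $T=(1-P_{\U_I})1_IB$, for which $\|Tw_I\|\le\|\check F_I-F_I\|$, and sum the squares over $I$. The first term of \eqref{eq:decomp} is centered and the second is fixed given $\D_0$, so their mean squares add. Since $N_1\ge(1-3/K)N$, we obtain
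\begin{equation}\label{eq:U}
\big\{\E_0\|(1-P_\U)B\|^2\big\}^{1/2}\le\Big(1+\frac CK\Big)\Big\{\frac{L_{j,K}^2}{W^{2\alpha}}+\frac{\kappa v_jW}N\Big\}^{1/2}+CK\xi_\br+\frac{CL_{j,K}}N.
\end{equation}

\noindent{\bf Step 3: return to rank $r$.}
There are at most $1+2K\log N$ blocks, so $\dim\U\le CrK^3\log N$. Given $\D_0$ and $\D_1$, the mean of $\widehat F$ is $P_\U A\tP$. By \eqref{eq:var} for the space $\U\otimes\Span\tP$,
\[
\E_0\|\widehat F-P_\U A\tP\|^2\le CMr^2K^4(\log N)/N.
\]
Apply \eqref{eq:iso} to $T=(1-\widehat P_j)B$ and use $(1-\widehat P_j)\widehat F=0$. This gives
\[
(1-1/K)\|(1-\widehat P_j)B\|\le\|\widehat F-B\tP\|\le\|\widehat F-P_\U A\tP\|+\|A-B\|+\|(1-P_\U)B\|.
\]
The theorem follows from \eqref{eq:U} and $\|(1-\widehat P_j)A\|\le\|(1-\widehat P_j)B\|+3\xi_\br$.
\end{proof}

\section{Proofs related to Theorems~\ref{thm:rate} and \ref{thm:exact}}\label{app:density}

\subsection{Upper bounds}

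Let $\mathcal E$ be the event that $\max_j\|(\widetilde A-A^*)_{(j)}\|_\op\le\smin/(4K^2)$. Put $v=\sum_jv_j$ and $L_K=(\sum_jL_{j,K}^2)^{1/2}\le|A^*|_\alpha$. By \eqref{eq:hosvd} and \eqref{eq:var},
\[
\E_0\|\widehat A-A^*\|^2\le\sum_j\E_0\|(1-\widehat P_j)A^*_{(j)}\|^2+\frac{M\prod_jr_j}n.
\]
Apply Theorem~\ref{thm:range} with a common $W$, use Minkowski's inequality over $j$, and optimize $W$ by \eqref{eq:inf}. On $\mathcal E$ this yields
\begin{equation}\label{eq:master}
\begin{split}
\big\{\E_0\|\widehat A-A^*\|^2\big\}^{1/2}\le{}&\Big(1+\frac CK\Big)\RN(L_K,v)^{1/2}+CK\sqrt d\,\xi_\br+\frac{CL_K}N\\
&+C\Big\{\frac MN\Big(K^4\log N\sum_jr_j^2+K\prod_jr_j\Big)\Big\}^{1/2}.
\end{split}
\end{equation}
The bias of a projection estimator is at most $\|A^*\|$, so on any event
\begin{equation}\label{eq:crude}
\E_0\|\widehat A-A^*\|^2\le M+M\textstyle\prod_jr_j/n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
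Since $\smin\le\sqrt M$, a large $C_0$ in \eqref{eq:snr} forces $N$ to be large. By Lemma~\ref{lem:pilot}, with probability at least $1-1/N$ the pilot has operator norm error at most $C(\log N/N)^{\alpha/(2\alpha+d-1)}$. For large $C_0$, it follows that $\p(\mathcal E)\ge1-1/N$. In view of \eqref{eq:master}, \eqref{eq:crude} and $v\le MK^2\bar r$, it remains to prove that
\begin{equation}\label{eq:absorb}
r_j^2(\log N)/N\le C(r_j/N)^\gamma.
\end{equation}
This is clear if $r_j<2\alpha$. Otherwise Lemma~\ref{lem:approx}(b), with $\lfloor r_j/2\rfloor$ in place of $\ell$, gives
\[
\frac{r_j}2\,\smin^2\le\sum_{\rho>\lfloor r_j/2\rfloor}\sigma_{j,\rho}^2\le Cr_j^{-2\alpha}.
\]
By \eqref{eq:snr} and $d\ge2$, we have $\smin^{-2}\le N^\gamma$. Hence $r_j\le CN^{\gamma(1-\gamma)}$. Since $\gamma(2-\gamma)<1$, we get $r_j^{2-\gamma}\log N\le CN^{1-\gamma}$, which is \eqref{eq:absorb}.
\end{proof}

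\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
If $A$ has rank $\br$, then $\Phi_{j,\rho}=A_{(j)}\Psi_{j,\rho}/\sigma_{j,\rho}$, so $\|\Phi_{j,\rho}^{(\alpha)}\|\le|A|_\alpha/\smin(A)$. Moreover, $A$ is a combination of products of the $\Phi_{j,\rho}$ with coefficients at most $\|A\|$. By the univariate Sobolev embedding, $A$ is bounded and H\"older continuous, with constants that depend only on $\alpha$, $\br$ and upper bounds for $\|A\|$ and $|A|_\alpha/\smin(A)$.

Let $\delta\le\min\{\inf A_0,\smin(A_0)\}/2$. By Weyl's inequality, $\smin\ge\smin(A_0)/2$ on $\mathcal N_\delta$. So $\mathcal N_\delta$ is regular in the sense of Section~\ref{sec:weak}. By Lemma~\ref{lem:pilot}, the pilot has error $O(1/\ell)=o(K^{-2})$ with probability at least $1-1/N$. Lemma~\ref{lem:eff} below gives \eqref{eq:eff} uniformly on $\mathcal N_\delta$.

By Lemma~\ref{lem:gapfree}, the projections onto the right singular spaces of $A_0$ and of $A\in\mathcal N_\delta$ differ by $O(\delta)$. By Lemma~\ref{lem:trace}, $|V(A)-V(A_0)|=O(\delta)$. So the limit in (b) is at most $1$, and by (a) it equals $1$. The full Sobolev norm defines a smaller class, so the upper bound holds for it too.
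\end{proof}

\begin{lemma}\label{lem:eff}
Let $\mathcal F_N$ be any subsets of a fixed regular family, and let $K\to\infty$ with $K\le\log N$. Suppose that $\p(\mathcal E)\ge1-1/N$ for all large $N$ and all $A^*\in\mathcal F_N$. Then \eqref{eq:eff} holds uniformly on $\mathcal F_N$, for every fixed $A_0$ with $|A_0|_\alpha<\infty$.
\end{lemma}

\begin{proof}
All limits are uniform on $\mathcal F_N$. By Hoeffding's inequality, the unclipped histogram is everywhere within $1/K$ of its mean, except with probability $2K^d\exp(-2nK^{-2d-2})\le1/N$. By \eqref{eq:crude}, this exceptional event and the complement of $\mathcal E$ contribute $O(1/N)$ to the risk.

Outside these events, equicontinuity gives $\|a-A^*\|_\infty=o(1)$. Since $A^*$ is bounded below,
\[
v_j=(1+o(1))\sum_I\frac1K\int a_I\|w_I\|^2\dd y=(1+o(1))\sum_I\frac1K\Tr\widetilde J_I^{-1}.
\]
By Lemma~\ref{lem:gapfree}, the projections onto the spans of $\tP$ and $\Psi_j$ differ by at most $K^{-2}$. By Lemma~\ref{lem:trace}, $\Tr\widetilde J_I^{-1}=\Tr J_j(x)^{-1}+o(1)$ for $x\in I$. Hence $v=V(A^*)+o(1)$.

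Since $\Pi_K$ converges strongly to the identity and $A_0$ is fixed, $L_K\le|A^*-A_0|_\alpha+o(1)$. Insert these estimates in \eqref{eq:master}, where $\xi_\br=0$ and the last two terms are $o(N^{-\gamma/2})$. The claim follows because $L^{2-2\gamma}V^\gamma$ is uniformly continuous on bounded sets.
\end{proof}

\subsection{The local lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Here $\sigma_{j,\rho}$, $\Phi_{j,\rho}$, $\Psi_j$ and $J_j$ refer to $A_0$. As shown above, $\Phi_{j,\rho}\in W_2^\alpha([0,1])$. Both $A_0$ and the $\Psi_{j,\rho}$ are finite combinations of products of these functions. Therefore $J_j(x)$ is continuous and positive definite.

Fix $0<\epsilon<1/4$. Approximating $(1-\epsilon/4)J_j^{-1/2}$ uniformly, choose matrix polynomials $S_j(x)$ with
\[
S_j^\top J_jS_j\preceq\Id,\qquad V_S:=\sum_j\int_0^1\|S_j(x)\|^2\dd x\ge(1-\epsilon)V(A_0).
\]
Let $W\asymp N^{1/(2\alpha+1)}$ be given by \eqref{eq:W} with $(L^2,V)$ replaced by $((1-\epsilon)L^2,V_S)$. Constants below may depend on everything except $N$.

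\medskip\noindent{\bf Step 1: the prior.}
Let $\nu=(j,\rho,\phi)$, where $\rho\le r_j$ and $\phi$ is $\sqrt2\cos\omega x$ or $\sqrt2\sin\omega x$ with $\omega\in2\pi\mathbb N\cap[\epsilon W,W)$. For $\theta=(\theta_\nu)$, define the $\mathbb R^{r_j}$-valued functions
\[
g_j^\theta=\sum_{\rho,\phi}\theta_{(j,\rho,\phi)}\phi\,\bm e_\rho,\qquad h_j^\theta=S_jg_j^\theta-\int_0^1S_jg_j^\theta\dd x,
\]
where the $\bm e_\rho$ are the coordinate vectors. In the product expansions of $A_0$ and $\Psi_j$, replace every $\Phi_{k,\rho}$ by $\Phi_{k,\rho}+h^\theta_{k,\rho}/\sigma_{k,\rho}$. Call the results $A_\theta$ and $\Psi_j^\theta$. Then $A_\theta$ has rank at most $\br$, and it integrates to $1$ because each $h_j^\theta$ has mean zero. For each $j$,
\begin{equation}\label{eq:Atheta}
A_\theta=\sum_\rho(\sigma_{j,\rho}\Phi_{j,\rho}+h^\theta_{j,\rho})\Psi^\theta_{j,\rho}.
\end{equation}
Take $\theta_\nu=s_\omega\zeta_\nu$ with $s_\omega^2=\{(W/\omega)^\alpha-1\}/N$. The $\zeta_\nu$ are independent, with a common smooth, symmetric, compactly supported density of variance $1$ and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled Gaussian density will do.

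There are $O(W)$ coordinates, each of size $O(N^{-1/2})$. So, uniformly on the support of the prior,
\begin{equation}\label{eq:sizes}
\|h_j^\theta\|_\infty=O(W/\sqrt N)=o(1),\qquad\|(g_j^\theta)^{(i)}\|+\|(h_j^\theta)^{(i)}\|=O(W^{i-\alpha})\quad(0\le i\le\alpha).
\end{equation}
It follows that $\|\Psi_j^\theta-\Psi_j\|_\infty=o(1)$, $\|A_\theta-A_0\|_\infty=o(1)$ and $\|A_\theta-A_0\|^2=O(N^{-\gamma})$. In particular, $A_\theta$ is a density for large $N$.

\medskip\noindent{\bf Step 2: the prior concentrates on $\mathcal N_\delta$.}
By \eqref{eq:Atheta}, \eqref{eq:sizes}, the Leibniz rule and the orthonormality of $\Psi_j$,
\[
|A_\theta-A_0|_\alpha^2=\sum_j\|S_j(g_j^\theta)^{(\alpha)}\|^2+o(1).
\]
The same expansion holds for $\|A_\theta-A_0\|^2_{W_2^\alpha}$. Indeed, every other partial derivative of order at most $\alpha$ has order less than $\alpha$ in each variable, and every term of $A_\theta-A_0$ contains a factor $h^\theta_{j,\rho}$.

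The sum on the right is a quadratic form $\zeta^\top T\zeta$ with $T\succeq0$ and $\|T\|_\op=O(W^{2\alpha}/N)=O(1/W)$. By $\cos^2+\sin^2=1$ and \eqref{eq:W},
\[
\Tr T=2V_S\sum_\omega s_\omega^2\omega^{2\alpha}\le(1-\epsilon)L^2+o(1).
\]
The variance of the form is at most $C\|T\|_\op\Tr T=o(1)$. Hence $\p(A_\theta\in\mathcal N_\delta)\to1$, for either norm.

\medskip\noindent{\bf Step 3: the Fisher information.}
The derivative of $A_\theta$ in a direction $t$ is $\partial_tA_\theta=\sum_j(h_j^t)^\top\Psi_j^\theta$. The function $g_j^t$ contains only frequencies at least $\epsilon W\to\infty$, and $S_j$ is fixed, so $\|\int S_jg_j^t\|=o(\|t\|)$. Thus, uniformly in $\theta$ and $t$,
\begin{equation}\label{eq:deriv}
\Big\|\partial_tA_\theta-\sum_j\Psi_j^\top S_jg_j^t\Big\|=o(\|t\|).
\end{equation}
For each $j$,
\[
\int\frac{(\Psi_j^\top S_jg_j^t)^2}{A_0}=\int_0^1(g_j^t)^\top S_j^\top J_jS_jg_j^t\dd x\le\|g_j^t\|^2.
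\]
For $j\ne k$, the corresponding cross term equals $\iint g_j^t(x)^\top\Gamma_{jk}(x,x')g_k^t(x')\dd x\dd x'$ for a fixed bounded kernel $\Gamma_{jk}$. Only the Fourier coefficients of $\Gamma_{jk}$ at frequencies at least $\epsilon W$ contribute, so this term is $o(\|t\|^2)$. Since $\sum_j\|g_j^t\|^2=\|t\|^2$, the Fisher information matrix of one observation satisfies $\mathcal I(\theta)\preceq(1+o(1))\Id$ uniformly in $\theta$.

\medskip\noindent{\bf Step 4: the Bayes risk.}
The information matrix of the prior satisfies $\mathcal I_0\preceq(1+\epsilon)\,\mathrm{diag}(s_\omega^{-2})$. For a smooth scalar function $\psi$ and any estimator $\check\psi$, the van Trees inequality \citep{gill} states that
\[
\E(\check\psi-\psi(\theta))^2\ge(\E\nabla\psi)^\top\{N\E\mathcal I(\theta)+\mathcal I_0\}^{-1}(\E\nabla\psi),
\]
where the expectations include the prior. Apply it to $\psi(\theta)=A_\theta(z)$ and integrate over $z$. By \eqref{eq:deriv}, the sum of $\|\E\,\partial A_\theta/\partial\theta_\nu\|^2$ over the $2\bar r$ indices $\nu$ of a given frequency is $2V_S+o(1)$. So every estimator satisfies
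\[
\E\|\check A-A_\theta\|^2\ge\frac{1-o(1)}{1+\epsilon}\sum_\omega\frac{2V_S}{N+s_\omega^{-2}}=\frac{1-o(1)}{1+\epsilon}\cdot\frac{V_SW}{\pi N}\int_\epsilon^1(1-t^\alpha)\dd t.
\]
We may project $\check A$ onto an $\lt$ ball around $A_0$ of squared radius $O(N^{-\gamma})$ that contains all the $A_\theta$. This does not increase the loss at any $A_\theta$. By Step 2, the event $A_\theta\notin\mathcal N_\delta$ then contributes $o(N^{-\gamma})$ to the Bayes risk. The right side, up to $o(N^{-\gamma})$, is therefore a lower bound for the minimax risk over $\mathcal N_\delta$. Use \eqref{eq:W} and let $\epsilon\to0$.
\end{proof}

\section{Proofs related to Theorems~\ref{thm:agg}, \ref{thm:minimax} and \ref{thm:threshold}}\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Fix a rank vector $\br$ that attains the deterministic minimum in \eqref{eq:agg}. All constants in this proof are absolute.

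\medskip\noindent{\bf Step 1: the best approximation has smooth factors.}
The set of functions of rank at most $\br$ is defined by the vanishing of minors of coefficient matrices, so it is weakly closed. Hence it contains some $B$ with $\|A^*-B\|=\xi_\br$. Let $\psi_{j,\rho}$, $\rho\le r_j$, be an orthonormal basis of the right singular space of $B_{(j)}$, padded with zeros if necessary. These functions lie in the tensor product of the ranges of $B_{(k)}$, $k\ne j$. So the linear space $\lt([0,1])\otimes\Span\{\psi_{j,\rho}\}_\rho$ consists of functions of rank at most $\br$. It contains $B$, which must therefore be the projection of $A^*$ onto it:
\[
B=\sum_\rho G_{j,\rho}\psi_{j,\rho},\qquad G_{j,\rho}=A^*_{(j)}\psi_{j,\rho}.
\]
By Bessel's inequality, $\sum_{j,\rho}\|G_{j,\rho}\|^2\le dM$ and $\sum_{j,\rho}\|G_{j,\rho}^{(\alpha)}\|^2\le L^2$.

\medskip\noindent{\bf Step 2: a short code.}
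Write $G_{j,\rho}=p_{j,\rho}+h_{j,\rho}$ by Lemma~\ref{lem:approx}(a) with $K=1$. Let $q=\alpha$, and let $m$ be the least positive integer with $m^{2\alpha+1}\ge NL^2/(M\bar r)$. Round the Legendre coefficients of $p_{j,\rho}$ and the Fourier coefficients of $h_{j,\rho}$ with $k\le m$ toward zero, to multiples of $\tau$. This defines a code $s$. By \eqref{eq:hosvd},
\[
\|B-P_{\mathcal S_s}B\|^2\le\sum_{j,\rho}\|G_{j,\rho}-g_{j,\rho}\|^2\le C\{\tau^2\bar r(m+\alpha)+L^2m^{-2\alpha}\}.
\]
The $(\alpha+1)\bar r$ Legendre coefficients have squared norm at most $(\sqrt{dM}+L)^2$. By Jensen's inequality and $\bar r\ge d$, they contribute at most $C\alpha\bar r\log(N+L)$ to $\Delta_s$. For a Fourier coefficient $b$ with index $k\le m$, the inequality $\log(1+uv)\le\log u+v$, valid for $u\ge1$ and $v\ge0$, gives
\[
\log(1+b^2/\tau^2)\le2\alpha\log(m/k)+(k/m)^{2\alpha}b^2/\tau^2.
\]
Since $\sum_{k\le m}\log(m/k)\le m$, the Fourier coefficients contribute at most $C\alpha\bar rm+L^2m^{-2\alpha}/\tau^2$. By the choice of $m$,
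\begin{equation}\label{eq:code}
\|B-P_{\mathcal S_s}B\|^2+\frac{M\Delta_s}N\le C\Big\{\alpha L^{2-2\gamma}\Big(\frac{M\bar r}N\Big)^\gamma+\frac{M\alpha\bar r\log(N+L)}N\Big\}.
\end{equation}

\noindent{\bf Step 3: aggregation.}
Suppose that $\Delta_s\le N$. An orthonormal basis of $\mathcal S_s$, evaluated at $\bm Z_1$, is a random vector of dimension at most $\prod_jr_j$ with covariance at most $M\,\Id$. Clipping does not increase the error. So by Lemma~\ref{lem:lm}, with probability at least $1-1/(2N^2)$,
\[
\|f_s-A^*\|\le\xi_\br+\|B-P_{\mathcal S_s}B\|+C\Big\{\frac MN\Big(\prod_jr_j+\log N\Big)\Big\}^{1/2}.
\]
Now \eqref{eq:agg} follows from Lemma~\ref{lem:Q} and \eqref{eq:code}. If $\Delta_s>N$, apply Lemma~\ref{lem:Q} to the candidate $f_0$ instead, and use $\|f_0-A^*\|^2\le M\le M\Delta_s/N$ with \eqref{eq:code}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $m$ be the least integer with $D_\br(m)\ge Nm^{-2\alpha}$. Since $D_\br(m)\le(d+1)m^d$, we have $m\ge cN^{1/(2\alpha+d)}$. So $m\ge\max\{2,\alpha,\log N\}$ for large $N$. Since $D_\br$ is increasing and $D_\br(m)\le2^dD_\br(m-1)$, both $D_\br(m)/N$ and the claimed rate are of order $m^{-2\alpha}$. Put $s_j=\min\{r_j,m\}$. The vector $\bm s$ is admissible.

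\medskip\noindent{\bf Upper bound.}
Project $A^*\in\mathcal T_\br$ onto the polynomials of degree less than $m$ in each variable. The result has rank at most $\bm s$, so $\xi_{\bm s}\le Cm^{-\alpha}$ by Lemma~\ref{lem:approx}(b). With $\bar s=\sum_js_j$, we have $(\bar s/N)^\gamma\le m^{-2\alpha}+m\bar s/N$. Hence \eqref{eq:agg}, evaluated at $\bm s$, bounds the squared error by $Cm^{-2\alpha}$. The exceptional event adds at most $M^2/N^2$ to the risk.

\medskip\noindent{\bf Lower bound.}
Fix a smooth function $b$, compactly supported in $(0,1)$, with mean zero and $\|b\|=1$. Let $b_{k,i}(x)=\sqrt k\,b(kx-i+1)$ for $1\le i\le k$. Let $\mathcal C_j=\{b_{s_j-1,i}\}_i$ if $s_j\ge2$, and $\mathcal C_j=\{1\}$ otherwise. Then $|\mathcal C_j|\ge s_j/2$. Assume that $s_1=\max_js_j$. We form two systems of functions.

The first is used only if $s_1\ge2$, and consists of all products from $\mathcal C_1\times\dots\times\mathcal C_d$. For the second, let $D'=\prod_{j\ge2}|\mathcal C_j|$ and $q=\min\{|\mathcal C_1|,D'\}$. By admissibility, $q\ge2^{-d}s_1$. Choose $q$ disjoint groups of $\lfloor D'/q\rfloor$ products from $\mathcal C_2\times\dots\times\mathcal C_d$, and let $\psi_1,\dots,\psi_q$ be their normalized sums. The second system consists of the $mq$ functions $b_{m,i}(z_1)\psi_\rho(z_2,\dots,z_d)$.

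Let $e_1,\dots,e_D$ be the larger system, so that $D\ge cD_\br(m)$. The $e_i$ are orthonormal, have mean zero and disjoint supports, and satisfy $\|e_i\|_\infty\le C\sqrt D$ and $|e_i|_\alpha\le Cm^\alpha$. Consider the functions
\[
1+\varsigma\sum_{i=1}^D\pm e_i,\qquad\varsigma^2=c_1\min\{1/N,\,m^{-2\alpha}/D\}.
\]
They have rank at most $\bm s$. Indeed, their range in $z_j$ lies in $\Span(\{1\}\cup\mathcal C_j)$, except for $j=1$ in the second system. There the rank is at most $1+q\le s_1$ if $s_1\ge2$, and the function depends only on $z_1$ if $s_1=1$. For small $c_1$, these functions lie in $\mathcal T_\br$ and exceed $1/2$. Changing one sign moves them by at most $Cc_1/N$ in squared Hellinger distance. Assouad's lemma \citep[Theorem 2.12]{tsybakov} gives the lower bound $cD\varsigma^2\ge cm^{-2\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) By Theorem~\ref{thm:agg}, with probability at least $1-n^{-2}\ge1-1/N$, the pilot has error at most $C(K/N)^{\gamma/2}=o(\sigma_N/K^2)$. Apply Lemma~\ref{lem:eff}.

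(b) Put $H=\min\{d/2,16e^\alpha\}\ge16$ and $t=H/d\le1/2$. Let
\[
m=\bigg\lfloor\Big(\frac{10NL^2}{(2\pi)^{2\alpha}dH\log H}\Big)^{1/(2\alpha+1)}\bigg\rfloor,\qquad\sigma_N^2=\frac{md\log H}{20N}.
\]
Since $(H\log H)^{1/(2\alpha+1)}$ is bounded by an absolute constant, for large $N$ we have
\begin{equation}\label{eq:sigmaN}
\sigma_N^2\ge c\min\{\alpha,\log d\}L^{2-2\gamma}(d/N)^\gamma.
\end{equation}
Let $\chi_1,\dots,\chi_d$ be independent and uniform on the unit sphere of $\Span\{\sin2\pi kx\}_{k\le m}$. For each $x$, $\p(|\chi_j(x)|>u)\le2e^{-u^2/4}$, and $\|\chi_j'\|_\infty\le Cm^{3/2}$. A union bound over a grid of $m^2$ points shows that $\max_j\|\chi_j\|_\infty\le\log m$ with probability at least $1/2$ for large $N$. Condition on this event, and let $\Pi$ be the law of
\[
A=1+\sigma_N\,u_1\otimes\dots\otimes u_d,\qquad u_j(x)=\sqrt{2(1-t)}\cos2\pi x+\sqrt t\,\chi_j(x).
\]
Each $u_j$ has mean zero and norm one, so the singular values of $A$ in each variable are $1$ and $\sigma_N$. Also $\|A-1\|_\infty\le\sigma_N(2+\log m)^d\to0$, and for large $N$,
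\[
|A|_\alpha^2\le\sigma_N^2(2\pi)^{2\alpha}(d+Hm^{2\alpha})\le2\sigma_N^2H(2\pi m)^{2\alpha}\le L^2.
\]
Let $\mathcal F$ be the union of the supports of $\Pi$ over all large $N$. Each support is equicontinuous and the supports converge uniformly to $1$, so $\mathcal F$ is regular.

We bound $p=\sup_f\Pi(\|A-f\|\le\sigma_N/2)$. If $A$ and $A'$ lie in one such ball, then
\[
\frac12\le\prod_j\langle u_j,u_j'\rangle=\prod_j\Big(1-\frac t2\|\chi_j-\chi_j'\|^2\Big)\le\exp\Big(-\frac t2\sum_j\|\chi_j-\chi_j'\|^2\Big).
\]
So $\sum_j\|\chi_j-\chi_j'\|^2\le2d/H$, and $\|\chi_j-\chi_j'\|^2\le4/H$ for at least $d/2$ indices $j$. On the unit sphere of $\mathbb R^m$, a cap of Euclidean radius $\varrho\le1$ has probability at most $\varrho^{m-1}$. Hence $p\le2^{d+1}(4/H)^{(m-1)d/4}$, and $\log(1/p)\ge(1-o(1))md(\log H)/8$.

The Kullback--Leibler divergence of the sample from the uniform sample is at most $N\sigma_N^2$. By Fano's inequality for general priors \citep{chen}, every estimator satisfies
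\[
\p(\|\check A-A\|\le\sigma_N/2)\le\frac{N\sigma_N^2+\log2}{\log(1/p)}\le\frac25+o(1).
\]
The Bayes risk is thus at least $\sigma_N^2/8$ for large $N$, and \eqref{eq:sigmaN} completes the proof.
\end{proof}

\section{Deviation bounds}

\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{as:reg}, for $\alpha\le\ell\le N$, the polynomial pilot satisfies
\[
\max_j\|(\widetilde A-A^*)_{(j)}\|_\op\le C\Big\{L\ell^{-\alpha}+\sqrt{\frac{M\ell^{d-1}\log N}n}+\frac{\ell^d\log N}n\Big\}
\]
with probability at least $1-1/N$, where $C$ depends only on $\alpha$ and $d$.
\end{lemma}

\begin{proof}
The bias is bounded by Lemma~\ref{lem:approx}(b). Let $q(x)$ be the vector of the first $\ell$ orthonormal Legendre polynomials, so that $\|q(x)\|^2\le\sum_{k<\ell}(2k+1)=\ell^2$. Let $\bar q(y)$ be its $(d-1)$-fold tensor product. The coefficient matrix of $\widetilde A_{(j)}$ is an average of $n$ independent copies of $T=q(X)\bar q(Y)^\top$. We have $\|T\|_\op\le\ell^d$, $\E TT^\top\preceq M\ell^{d-1}\Id$ and $\E T^\top T\preceq M\ell\,\Id$. Apply the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp} and a union bound over $j$.
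\end{proof}

\begin{lemma}[\citealp{lm}]\label{lem:lm}
There is an absolute constant $C$ with the following property. For $\epsilon\in(0,1/2)$ and $n\ge C\log(1/\epsilon)$, there is an estimator of the mean from $n$ independent copies of a finite-dimensional random vector whose error, for every distribution with finite covariance $\Sigma$, is at most $C[\{\Tr\Sigma+\|\Sigma\|_\op\log(1/\epsilon)\}/n]^{1/2}$ with probability at least $1-\epsilon$.
\end{lemma}

The next lemma is the usual $Q$-aggregation argument \citep{dai,bellec}. We include its short proof.

\begin{lemma}\label{lem:Q}
For each fixed candidate $k$, with probability at least $1-1/(2N^2)$,
\[
\|\agg-A^*\|^2\le\|f_k-A^*\|^2+5M\{\Delta_k+\log(2N^2)\}/n'.
\]
\end{lemma}

\begin{proof}
Since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}<e^2$, we have $\sum_se^{-\Delta_s}\le e^{-1}+(e-1)^{-d-2}\le1$. Condition on the first half of the data, and write $\mathbb Gf=\p'f-\int fA^*$. The criterion \eqref{eq:Q} is $\frac12\|f_\mu\|^2$ plus a linear function of $\mu$. So its value at the vertex $k$ exceeds its minimum by at least $\frac12\|f_k-f_{\widehat\mu}\|^2$. Using $\sum_s\widehat\mu_s\|f_s-f_{\widehat\mu}\|^2+\|f_{\widehat\mu}-f_k\|^2=\sum_s\widehat\mu_s\|f_s-f_k\|^2$, we get
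\[
\|f_{\widehat\mu}-A^*\|^2-\|f_k-A^*\|^2\le\frac{5M\Delta_k}{n'}+\sum_s\widehat\mu_s\Big\{2\mathbb G(f_s-f_k)-\frac12\|f_s-f_k\|^2-\frac{5M\Delta_s}{n'}\Big\}.
\]
For $g=f_s-f_k$ we have $|g|\le M$ and $\int g^2A^*\le M\|g\|^2$. By Bernstein's inequality, with probability at least $1-e^{-u}$,
\[
2\mathbb Gg\le2\sqrt{2M\|g\|^2u/n'}+2Mu/(3n')\le\tfrac12\|g\|^2+5Mu/n'.
\]
Take $u=\Delta_s+\log(2N^2)$ and a union bound over $s$.
\end{proof}

\section{Perturbation bounds in function spaces}

\begin{lemma}\label{lem:gapfree}
Let $A$ and $\widetilde A$ be Hilbert--Schmidt operators with $\sigma=\sigma_r(A)>0$ and $\|A-\widetilde A\|_\op\le\epsilon\le\sigma/8$. Let $\widetilde Q$ project onto $r$ leading right singular functions of $\widetilde A$. Then there is a projection $Q$ of rank $r$ with
\[
\|Q-\widetilde Q\|_\op\le3\epsilon/\sigma,\qquad\|A-AQ\|^2\le9\sum_{\rho>r}\sigma_\rho(A)^2.
\]
In particular, if $A$ has rank $r$, then $Q$ projects onto its right singular space.
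\end{lemma}

\begin{proof}
Suppose that $A$ has $r+k$ singular values above $\sigma/2$. Let $P_+$ and $Q_+$ project onto the corresponding left and right singular functions, and put $P_-=1-P_+$ and $Q_-=1-Q_+$. Then $P_-A=AQ_-$ has operator norm at most $\sigma/2$.

Let $\widetilde\Phi$ and $\tP$ be the $r$ leading left and right singular functions of $\widetilde A$. Their singular values are at least $\sigma-\epsilon$. With $\eta=\|Q_-\tP\|_\op$ and $\eta'=\|P_-\widetilde\Phi\|_\op$, we get
\[
(\sigma-\epsilon)\eta\le\|Q_-\widetilde A^\top\widetilde\Phi\|_\op\le\epsilon+\sigma\eta'/2,\qquad(\sigma-\epsilon)\eta'\le\|P_-\widetilde A\tP\|_\op\le\epsilon+\sigma\eta/2.
\]
Hence $\eta\le\epsilon/(\sigma/2-\epsilon)\le3\epsilon/\sigma<1$. Let $Q$ project onto the span of $Q_+\tP$. It has rank $r$, and so $\|Q-\widetilde Q\|_\op=\|(1-Q)\tP\|_\op\le\eta$.

The projection $Q_+-Q$ has rank $k$. A unit vector $f$ in its range is orthogonal to $\tP$, so $\|Af\|\le\sigma_{r+1}(\widetilde A)+\epsilon\le3\sigma/2$. Therefore
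\[
\|A-AQ\|^2=\|AQ_-\|^2+\|A(Q_+-Q)\|^2\le\sum_{\rho>r+k}\sigma_\rho(A)^2+9k(\sigma/2)^2\le9\sum_{\rho>r}\sigma_\rho(A)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
Let $\Psi$ and $\Psi'$ be columns of $r$ orthonormal functions whose projections differ by at most $\eta\le1/2$ in operator norm. Let $a$ and $a'$ take values in $[c,1/c]$. Then, with $C$ depending only on $c$ and $r$,
\[
\Big|\Tr\Big(\int\frac{\Psi\Psi^\top}a\Big)^{-1}-\Tr\Big(\int\frac{\Psi'\Psi'^\top}{a'}\Big)^{-1}\Big|\le C(\eta+\|a-a'\|_\infty).
\]
\end{lemma}

\begin{proof}
The traces do not change when $\Psi$ and $\Psi'$ are rotated. Passing to principal vectors, we may assume that $\|\Psi-\Psi'\|_\op\le2\eta$. The two matrices then differ by at most $C(\eta+\|a-a'\|_\infty)$, and both are at least $c\,\Id$.
\end{proof}

\section{Approximation of smooth functions}

\begin{lemma}\label{lem:approx}
\textup{(a)} Let $I$ be an interval of length $1/K$, $K\ge1$, and let $g\in W_2^\alpha(I)$. Then $g=p+h$, where $p$ is a polynomial of degree at most $\alpha$, $h=\sum_{k\ge1}E_{I,k}h$, and
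\[
\sum_{k\ge1}\omega_k^{2\alpha}\|E_{I,k}h\|^2=\Big\|g^{(\alpha)}-K\int_Ig^{(\alpha)}\Big\|^2\le\|g^{(\alpha)}\|^2.
\]
\textup{(b)} For $\ell\ge\alpha$, the $\lt$ distance from $A$ to the polynomials of degree less than $\ell$ in each variable is at most $C\ell^{-\alpha}|A|_\alpha$, where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
For (a), remove the constant term from the Fourier series of $g^{(\alpha)}$ on $I$, and integrate the rest termwise $\alpha$ times to obtain $h$. Then $(g-h)^{(\alpha)}$ is constant, and the identity is Parseval's. For (b), Jackson's theorem \citep[Chapter 7]{devore} states that every $g\in W_2^\alpha([0,1])$ is within $C\ell^{-\alpha}\|g^{(\alpha)}\|$ in $\lt$ of a polynomial of degree less than $\ell$. Apply it in each variable and use \eqref{eq:hosvd}.
\end{proof}

\end{document}
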